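# A Randomized SSOR-Like Method and the Least Number of Inner Iterations for Augmented Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** SSOR-like methods for the augmented system reach their optimal convergence factor σ when the leading block is inverted exactly. We ask how many inner iterations per outer step are needed for a given factor ρ > σ. The worst case is taken over systems of all orders with given spectral bounds for the two preconditioners, and all methods that combine preconditioned residuals are admitted. For randomized methods we determine this number up to the additive term $1.2\sqrt{\kappa_A}+1$, where $\kappa_A$ is the condition number of the preconditioned leading block. The upper bound comes from an SSOR-like method whose inner iteration stops at a random time. As ρ decreases to σ, this method needs asymptotically half as many inner iterations as the best deterministic method of the class, whatever adaptive stopping rule the latter uses. The ratio one half is best possible.

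## 1. Introduction

We study iterative methods for the augmented system

$$
\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite and $B\in\mathbb R^{m\times n}$ of rank $n$. Let $P$ and $Q$ be symmetric positive definite preconditioners for $A$ and $B^TA^{-1}B$. Suppose the two preconditioned spectra lie in known intervals with endpoint ratios $\kappa_A>1$ and $\kappa_S>1$, and put

$$
\tau=\frac{\sqrt{\kappa_A}-1}{\sqrt{\kappa_A}+1},\qquad \sigma=\frac{\sqrt{\kappa_S}-1}{\sqrt{\kappa_S}+1}.
$$

After scaling $P$ and $Q$ we may assume

$$
\operatorname{sp}(P^{-1}A)\subset\Big[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}\Big],\qquad
\operatorname{sp}(Q^{-1}B^TA^{-1}B)\subset[(1-\sigma)^2,(1+\sigma)^2].\tag{1.2}
$$

A system with preconditioners satisfying (1.2) is called *admissible*.

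The SOR-like method [1] has been extended to two parameters [2], five parameters [3] and four parameters [4]. These three extensions have the same optimal factor σ, and each applies $A^{-1}$ exactly. For large problems $A^{-1}$ is replaced by an inner iteration, and the main question becomes how much inner work is needed to retain the factor.

Upper bounds are known for inexact Chebyshev and Uzawa methods [5, 6, 7], for block preconditioners [8, 9], and for Krylov methods with variable inner tolerances [10]. All these methods are deterministic. For the related problem of minimization under affine constraints, the oracle complexity is known up to constant factors [11]. Randomization is known to help for sums of many functions [12], but that gain comes from the number of summands and gives no separation for two blocks.

We show that randomization helps for (1.1), and by how much. For a target factor $\rho\in(\sigma,1)$ write

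$$
\varepsilon=\frac{\rho^2-\sigma^2}{1-\sigma^2},\qquad \theta=1-\varepsilon .\tag{1.3}
$$

Since $1-\rho^2=\theta(1-\sigma^2)$, the number ε measures the fraction of the exact-solve speed that is given up. Let $p_{\rm ran}(\rho)$ and $p_{\rm det}(\rho)$ be the least average numbers of solves with $P$ per solve with $Q$ that guarantee the factor ρ on all admissible systems, for randomized and for deterministic methods. Both refer to methods whose iterates are combinations of preconditioned residuals, as defined in Section 4. Our main result is

$$
\log_\tau(\rho\sqrt\varepsilon)\le p_{\rm ran}(\rho)\le\log_\tau(\rho\sqrt\varepsilon)+1.2\sqrt{\kappa_A}+1 .\tag{1.4}
$$

The gap depends on neither $\kappa_S$ nor ρ. For comparison, we show that $p_{\rm det}(\rho)=\log_\tau\varepsilon+O(1)$ for fixed $\kappa_A,\kappa_S$. Thus, with $p$ inner iterations per step and $p\to\infty$, the best deterministic factor exceeds σ by a term of order $\tau^p$. The best randomized factor exceeds it by a term of order $\tau^{2p}$.

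Several tools are borrowed. Removing bias by random truncation is a standard Monte Carlo device [13]. It has been applied to Chebyshev expansions [14] and to inner solves of proximal methods [15]. Section 3 uses the mean-square small gain principle [16]. In Section 4 the first hard system is built from the Fock space model of free operators [17], and the second uses the resisting oracle technique [18].

Section 2 defines the method, and Section 3 proves its convergence. Section 4 contains the lower bounds and the main theorem. Section 5 evaluates the bounds for an example.

We write $(x^*,y^*)$ for the solution of (1.1) and measure errors by

$$
\mathcal E(x,y)^2=\|x-x^*\|_A^2+\|y-y^*\|_{B^TA^{-1}B}^2,\qquad \mathcal E_0=\mathcal E(0,0).
$$

## 2. The Randomized SSOR-Like Method

Fix $\rho\in(\sigma,1)$, and note that $\rho^2=\varepsilon+\theta\sigma^2$. We take the four-parameter method of [4] with

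$$
\omega=\theta(1-\sigma^2),\qquad \delta=\theta,\qquad \gamma=0,\qquad \upsilon=\frac{\theta\sigma^2}{1-\sigma^2}.
$$

For $\theta=1$ this is one of the optimal choices found in [4]. Start from $x_0=s_0=d_{-1}=0$ and $y_0=0$. At step $k$, an inner solver with initial guess $s_k$ computes an approximation $d_k$ of

$$
d_k^\circ=A^{-1}(b-Ax_k-By_k).
$$

Then

$$
\begin{cases}
y_{k+1}=y_k+Q^{-1}\big[(\delta+\upsilon)(B^Tx_k-q)+\delta B^Td_k\big],\\
x_{k+1}=x_k+\omega d_k,\\
s_{k+1}=\rho^2s_k+(2\varepsilon-\rho^2)d_k+(\theta^2\sigma^2-\varepsilon^2)d_{k-1}.
\end{cases}\tag{2.1}
$$

The first two lines are the method of [4] when $d_k=d_k^\circ$. The third line chooses the next initial guess. It is designed to offset the double eigenvalues that the iteration matrix has at the ends of the spectrum.

For the inner solver, let $u_0=s_k,u_1,u_2,\dots$ be the Chebyshev iterates for $d_k^\circ$, preconditioned by $P$. Computing $u_i$ takes $i$ solves with $P$, and

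$$
u_i-d_k^\circ=C_i(P^{-1}A)(s_k-d_k^\circ),\qquad |C_i|\le2\tau^i\ \text{ on }\operatorname{sp}(P^{-1}A),\tag{2.2}
$$

where $C_i$ is the scaled Chebyshev polynomial. Put

$$
J=\Big\lceil \tfrac12+\log_\tau\frac{\rho\sqrt\varepsilon}{4}\Big\rceil .
$$

Draw independent integers $N_k\ge J$ with $\Pr(N_k\ge J+l)=\tau^l$ for $l\ge0$, and set

$$
d_k=u_J+\sum_{l=1}^{N_k-J}\tau^{-l}(u_{J+l}-u_{J+l-1}).\tag{2.3}
$$

Step $k$ uses one solve with $Q$ and $N_k$ solves with $P$. We have $\tau/(1-\tau)=(\sqrt{\kappa_A}-1)/2$ and $\ln(1/\tau)\ge2/\sqrt{\kappa_A}$. Since $\ln2+\frac12<1.2$, it follows that

$$
\mathbb EN_k=J+\frac{\tau}{1-\tau}<\log_\tau(\rho\sqrt\varepsilon)+1.2\sqrt{\kappa_A}+1.\tag{2.4}
$$

## 3. The Convergence Analysis

Let $g_k=d_k^\circ-s_k$ and $\xi_k=d_k-d_k^\circ$. These measure the error before and after the inner solve. In this section $C,C',C''$ depend only on σ and ρ.

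**Theorem 3.1.** *Apply (2.1) to an admissible system with any inner solver.*

*(i) Suppose that, conditionally on the earlier steps, $\xi_k$ has mean zero and $\|\xi_k\|_A^2$ has mean at most $\frac14\rho^2\varepsilon\|g_k\|_A^2$. Then*

$$
\mathbb E\,\mathcal E(x_k,y_k)^2\le C\rho^{2k}\mathcal E_0^2,\qquad k\ge0.\tag{3.1}
$$

*(ii) Suppose instead that $\|\xi_k\|_A\le\frac18\rho\varepsilon(1-\sigma)\|g_k\|_A$ for all $k$. Then (3.1) holds without the expectation.*

**Corollary 3.1.** *The method (2.1), (2.3) satisfies (3.1) on every admissible system.*

The corollary follows from part (i) and the first of the next two lemmas.

**Lemma 3.1.** *The inner solver (2.3) satisfies the hypothesis of Theorem 3.1(i).*

*Proof.* Let $\eta_l=\tau^{-l}$ if $N_k\ge J+l$, and $\eta_l=0$ otherwise. Summation by parts and (2.2) give

$$
\xi_k=-R(P^{-1}A)g_k,\qquad R=\sum_{l\ge0}(\eta_l-\eta_{l+1})C_{J+l}.
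$$

The sequence $\eta_l$ is a martingale with $\mathbb E\eta_l^2=\tau^{-l}$. Its differences therefore have mean zero, are uncorrelated, and have variances $(1-\tau)\tau^{-l-1}$. For each eigenvalue $a$ of $P^{-1}A$, the series for $R(a)$ converges in mean square. Hence $\mathbb ER(a)=0$ and

$$
\mathbb ER(a)^2\le\sum_{l\ge0}(1-\tau)\tau^{-l-1}\,4\tau^{2J+2l}=4\tau^{2J-1}\le\tfrac14\rho^2\varepsilon .
$$

The matrix $P^{-1}A$ is self-adjoint in the $A$-inner product, and $R$ is independent of the earlier steps. The assertion follows. ∎

For $\mu\in\{0\}\cup[(1-\sigma)^2,(1+\sigma)^2]$ define

$$
\chi_\mu(z)=(z-1)(z-\rho^2)+\mu\theta(z-\varepsilon),\qquad
\Gamma_\mu(z)=\frac{(z-1)^2\,[(z-\varepsilon)^2-\theta^2\sigma^2]}{z\,(z-\rho^2)\,\chi_\mu(z)}.
$$

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the root mean square and the maximum modulus on the circle $|z|=\rho$. Put $\rho_0=\varepsilon+\theta\sigma$. Then $\rho^2\le\rho_0<\rho$, where the second inequality follows from $\rho^2-\rho_0^2=\varepsilon\theta(1-\sigma)^2$.

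**Lemma 3.2.** *For $\mu\ne0$ the roots of $\chi_\mu$ have modulus at most $\rho_0$. For every μ as above,*

$$
\|\Gamma_\mu\|_2\le\frac{2}{\rho\sqrt\varepsilon},\qquad \|\Gamma_\mu\|_\infty\le\frac{6}{\rho\varepsilon(1-\sigma)}.
$$

*Proof.* On the circle we have $|z-\rho^2|=\rho|z-1|$. Expansion in powers of $1/z$ gives

$$
\Big\|\frac{z-a}{z-c}\Big\|_2^2=1+\frac{|a-c|^2}{\rho^2-|c|^2}\qquad(|c|<\rho).\tag{3.2}
$$

Let $\mu\neq0$ and write $\mu=|1-\sigma e^{i\varphi}|^2$. The roots of $\chi_\mu$ are $z_\pm=\varepsilon+\theta\sigma e^{\pm i\varphi}$, so $|z_\pm|\le\rho_0$. Direct calculation shows

$$
\rho^2-|z_\pm|^2=\varepsilon\theta\mu,\qquad |1-z_\pm|^2=\theta^2\mu .
$$

Consequently

$$
\Big\|\frac{z-1}{z-z_\pm}\Big\|_2^2=1+\frac\theta\varepsilon=\frac1\varepsilon,\qquad
\Big\|\frac{z-1}{z-z_\pm}\Big\|_\infty\le1+\frac{2}{\varepsilon\sqrt\mu}\le\frac{3}{\varepsilon(1-\sigma)}.
$$

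The identity

$$
\frac{(z-\varepsilon)^2-\theta^2\sigma^2}{\chi_\mu(z)}=\frac{z-\varepsilon}{z-z_+}+\frac{z_--\varepsilon}{z-z_-}
$$

gives, on the circle,

$$
|\Gamma_\mu(z)|\le\frac1{\rho^2}\Big[(\rho+\varepsilon)\Big|\frac{z-1}{z-z_+}\Big|+\theta\sigma\Big|\frac{z-1}{z-z_-}\Big|\Big].
$$

Both bounds follow, because $\rho+\varepsilon+\theta\sigma\le2\rho$.

For $\mu=0$ we have

$$
|\Gamma_0(z)|=\frac{|z-\varepsilon+\theta\sigma|}{\rho^2}\Big|\frac{z-\rho_0}{z-\rho^2}\Big|\le\frac2\rho\Big|\frac{z-\rho_0}{z-\rho^2}\Big|.
$$

The last quotient is at most 2. By (3.2), its mean square is

$$
1+\frac{\theta\sigma^2(1-\sigma)}{\rho^2(1+\sigma)}\le1+\theta\le\frac1\varepsilon .
$$

This proves the lemma. ∎

**Proof of Theorem 3.1.** Put $e_k=x_k-x^*$, $w_k=A^{-1}B(y_k-y^*)$ and $T=A^{-1}BQ^{-1}B^T$. Then $\mathcal E(x_k,y_k)^2=\|e_k\|_A^2+\|w_k\|_A^2$, and

$$
d_k=-e_k-w_k+\xi_k,\qquad e_{k+1}=e_k+\omega d_k,\qquad w_{k+1}=w_k+T[(\delta+\upsilon)e_k+\delta d_k].\tag{3.3}
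$$

Together with the last line of (2.1), this is a linear recurrence with state $(e_k,w_k,s_k,d_{k-1})$ and input $\xi_k$.

The matrix $T$ is self-adjoint in the $A$-inner product, and its eigenvalues μ lie in $\{0\}\cup[(1-\sigma)^2,(1+\sigma)^2]$. The recurrence decouples in an $A$-orthonormal eigenbasis. For $\mu\ne0$ the transition matrix has eigenvalues $z_+,z_-,\rho^2,0$. For $\mu=0$ the component of $w_k$ vanishes identically, and the remaining eigenvalues are $\rho^2,\rho^2,0$.

These transition matrices form compact families with spectral radius at most $\rho_0$. Their $k$th powers are therefore uniformly $O(\rho_1^k)$, where $\rho_1=(\rho_0+\rho)/2$. Write $\Xi_K=\sum_{k\le K}\rho^{-2k}\|\xi_k\|_A^2$. The Cauchy–Schwarz inequality gives

$$
\mathcal E(x_k,y_k)^2\le C'\rho^{2k}(\mathcal E_0^2+\Xi_k).\tag{3.4}
$$

It remains to bound $\Xi_K$.

Take $z$-transforms in one component, with zero initial state. Since $(\delta+\upsilon)\omega=\theta^2$, equations (3.3) and (2.1) yield

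$$
\xi=\frac{\chi_\mu(z)}{(z-1)^2}\,d,\qquad d-s=\frac{(z-\varepsilon)^2-\theta^2\sigma^2}{z(z-\rho^2)}\,d .
$$

Hence $g=d-s-\xi=(\Gamma_\mu-1)\xi$. Expanding $\Gamma_\mu(z)=1+\sum_{l\ge1}G_l(\mu)z^{-l}$, we obtain

$$
g_k=g_k^0+\sum_{j<k}G_{k-j}(T)\xi_j.\tag{3.5}
$$

Here $g_k^0$ is the response to the initial state. It is not random, and $\sum_k\rho^{-2k}\|g_k^0\|_A^2\le C''\mathcal E_0^2$.

(i) Let $v=\rho^2\varepsilon/4$. All second moments are finite by induction, and the terms of (3.5) are orthogonal in mean square. By Lemma 3.2,

$$
\sum_{l\ge1}\rho^{-2l}G_l(\mu)^2=\|\Gamma_\mu\|_2^2-1\le v^{-1}-1
$$

for every eigenvalue μ of $T$. Therefore

$$
\mathbb E\,\Xi_K\le v\sum_{k\le K}\rho^{-2k}\,\mathbb E\|g_k\|_A^2\le vC''\mathcal E_0^2+(1-v)\,\mathbb E\,\Xi_K .
$$

Thus $\mathbb E\,\Xi_K\le C''\mathcal E_0^2$, and (3.4) gives (3.1).

(ii) Lemma 3.2 gives $\|\Gamma_\mu-1\|_\infty\le7/(\rho\varepsilon(1-\sigma))$. Apply Parseval's identity to (3.5), with the input cut off after step $K$. This gives

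$$
\sqrt{\Xi_K}\le\tfrac18\sqrt{C''}\,\mathcal E_0+\tfrac78\sqrt{\Xi_K}.
$$

Hence $\Xi_K\le C''\mathcal E_0^2$, and (3.4) applies again. ∎

## 4. The Optimal Convergence Factor

A *residual method* maintains subspaces $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$, both initially zero. At each step it chooses $x\in X$, $y\in Y$ and $t\in\mathbb R$, and performs one of two operations:

- An *inner step* adjoins $P^{-1}(tb-Ax-By)$ to $X$.
- An *outer step* adjoins $Q^{-1}(B^Tx-tq)$ to $Y$.

Its output is a point of $X\times Y$.

The method is *deterministic* if the order of the steps and all coefficients are arbitrary functions of the inner products available so far. These are the Euclidean inner products among $b$, $q$, the right-hand sides and results of earlier solves, and the products of those results with $A$, $B$ or $B^T$. It is *randomized* if the decisions may also depend on random numbers.

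The class contains (2.1), (2.3). With zero starting vectors, it also contains SOR-like, Uzawa and Schur complement Krylov methods with $P$-preconditioned inner Krylov iterations and residual-based stopping rules. It contains CG, MINRES and GMRES with block preconditioners built from $P$ and $Q$ as well.

Call $(\rho,p)$ *attainable* if there is a constant $C$ with the following property. For every large $k$, some method with at most $k$ outer steps and at most $pk$ inner steps achieves $\mathcal E\le C\rho^k\mathcal E_0$ on each admissible system. For randomized methods, success is required with probability at least $2/3$ on each system. Let $p_{\rm ran}(\rho)$ and $p_{\rm det}(\rho)$ be the infima of the attainable $p$ in the two classes.

**Theorem 4.1.** *Let $\kappa_A,\kappa_S>1$ and $\rho\in(\sigma,1)$, and define ε by (1.3).*

*(i) For randomized residual methods,*

$$
\log_\tau(\rho\sqrt\varepsilon)\le p_{\rm ran}(\rho)\le\log_\tau(\rho\sqrt\varepsilon)+1.2\sqrt{\kappa_A}+1 .
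$$

*(ii) For deterministic residual methods,*

$$
\log_\tau\frac{\rho-\sigma}{1-\rho\sigma}\le p_{\rm det}(\rho)\le\log_\tau\frac{\rho\varepsilon(1-\sigma)}{16}+1 .
$$

*The lower bound in (ii) remains true if each step may be any finite batch of simultaneous solves. It also holds for randomized methods whose order of inner and outer steps is fixed in advance and not random.*

Define the optimal factor $\rho_{\rm ran}(p)=\inf\{\rho\in(\sigma,1):p_{\rm ran}(\rho)<p\}$, and define $\rho_{\rm det}(p)$ in the same way.

**Corollary 4.1.** *For fixed $\kappa_A,\kappa_S>1$,*

$$
\lim_{\rho\downarrow\sigma}\frac{p_{\rm ran}(\rho)}{p_{\rm det}(\rho)}=\frac12 ,
$$

*and, as $p\to\infty$,*

$$
\rho_{\rm ran}(p)-\sigma=\Theta(\tau^{2p}),\qquad \rho_{\rm det}(p)-\sigma=\Theta(\tau^{p}).
$$

*Moreover, $p_{\rm ran}(\rho)<p_{\rm det}(\rho)$ whenever $\varepsilon\le\sigma^4\tau^3/32$.*

By the last part of the theorem, neither parallel solves nor random coefficients alone give this gain. It requires a random schedule.

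The proof rests on three lemmas. We describe the hard systems on the real space $\ell^2$, with unit vectors $\mathbf e_1,\mathbf e_2,\dots$. Let $M_1,M_2$ be self-adjoint operators with spectra in the first and second interval of (1.2), respectively. For $q,h\in\ell^2$ consider

$$
A=B=I,\qquad P^{-1}=M_1,\qquad Q^{-1}=M_2,\qquad b=q+h.\tag{4.1}
$$

The solution is $(q,h)$, and $\mathcal E(x,y)^2=\|x-q\|^2+\|y-h\|^2$. The steps and the error are invariant under changes of variables in $x$ and in $y$, so $A=B=I$ is only a convenient choice of coordinates. Put $c_\sigma=(1-\sigma)^2/(1+\sigma)$.

**Lemma 4.1.** *For each $K$ there is a finite admissible system on which any $K$ steps, or batches, produce the same inner products and errors as on (4.1).*

*Proof.* Let $\mathcal K_i$ be the span of all products of at most $i$ factors $M_1,M_2$ applied to $q$ and $h$. After $i$ steps, $X,Y\subset\mathcal K_i$. Compress $M_1$ and $M_2$ to the finite-dimensional space $\mathcal K_K$. The compressions satisfy the same spectral bounds and agree with the original operators on $\mathcal K_{K-1}$. Their matrices in an orthonormal basis give the required system. ∎

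The next lemma gives one system that is hard for every schedule and every choice of coefficients.

**Lemma 4.2.** *For all integers $k\ge1$ and $N\ge0$ there is an admissible system with $\mathcal E_0=\sqrt2$ on which every output obtained with at most $k$ outer and $N$ inner steps has an error $\mathcal E>0$ satisfying*

$$
\mathcal E^2\ge c_\sigma^2\Big[\sigma^2+(1-\sigma^2)\big(\tau^N/\mathcal E\big)^{2/k}\Big]^k .\tag{4.2}
$$

*Proof.* Take $q=\mathbf e_1$ and $h=\mathbf e_2$. Define isometries by $L_1\mathbf e_i=\mathbf e_{2i+1}$ and $L_2\mathbf e_i=\mathbf e_{2i+2}$. Their ranges are orthogonal to each other and to $q,h$. In (4.1) choose

$$
M_1=(1-\tau^2)(I-\tau L_1^*)^{-1}(I-\tau L_1)^{-1},\qquad M_2=(I-\sigma L_2^*)(I-\sigma L_2).
$$

These operators have the required spectral bounds. Since $L_1^*L_1=I$,

$$
M_1=(I-\tau L_1)^{-1}+\sum_{i\ge1}(\tau L_1^*)^i .\tag{4.3}
$$

Let $U$ be the span of the vectors $x-tq$ used in outer steps, so that $Y=M_2U$. Put

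$$
X'=X+\mathbb Rq,\qquad W=\operatorname{span}\{q,h\}\oplus L_1X\oplus L_2U .
$$

Then $U\subset X'$, $L_1^*W=X$ and $L_2^*W=U$. We also follow a vector $r$, initially $h$, and maintain the properties

$$
X\subset W,\qquad r\in W,\qquad r\perp U,\qquad h-r\in(I-\sigma L_2)U.\tag{4.4}
$$

The first of these implies $X'\subset W$ and $Y\subset W$. Define

$$
\alpha=\operatorname{dist}(q,X)^2,\qquad \beta=\operatorname{dist}(r,X')^2,\qquad \Phi=\sigma^2\|r\|^2+(1-\sigma^2)\beta .
$$

All three numbers start at 1, and $\beta\le\Phi\le\|r\|^2$ always.

*Inner steps.* The vector $r$ is left unchanged. The step adjoins $M_1u$ for some $u\in W$. By (4.3), this has the same effect as adjoining $(I-\tau L_1)^{-1}u$.

Suppose $X$ grows, and let $v$ be a new unit vector orthogonal to the old $X$. Since $(I-\tau L_1)X\subset W$, we have $(I-\tau L_1)v\in W$. Also $L_1v\perp W$, because $L_1^*W=X$. Thus

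$$
v=(I-\tau L_1)v+\tau L_1v
$$

is an orthogonal decomposition. It shows that $v$ belongs to the new $W$, so (4.4) persists. It also shows that the projection of $v$ on the old $W$ has squared norm $1-\tau^2$.

Let $\bar q,\bar r\in W$ be the components of $q,r$ orthogonal to the old $X$. Their Gram matrix $G$ has determinant αβ. The step replaces $G$ by $G-aa^T$, where $a=(\langle\bar q,v\rangle,\langle\bar r,v\rangle)^T$. If $\alpha\beta>0$, then $a^TG^{-1}a$ is the squared norm of the projection of $v$ on $\operatorname{span}\{\bar q,\bar r\}$, so it is at most $1-\tau^2$. Hence an inner step multiplies αβ by at least $\tau^2$.

*Outer steps.* If $U$ does not grow, nothing changes. Otherwise let $u\in X'$ be a new unit vector orthogonal to the old $U$. Put $c=\langle r,u\rangle$, and replace $r$ by

$$
r-cu+\sigma cL_2u .
$$

The vector $L_2u$ is orthogonal to the old $W$, which contains $r$ and $X'$. It follows that (4.4) persists, that $\|r\|^2$ decreases by $(1-\sigma^2)c^2$, and that β increases by $\sigma^2c^2$. So an outer step leaves both α and Φ unchanged. In particular, αβ stays positive throughout.

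*Counting.* By adding idle steps, assume there are exactly $k$ outer steps. Let $t_j\in(0,1]$ be the factor by which β is multiplied during the inner steps between outer steps $j-1$ and $j$. Inner steps after the last outer step cannot increase β. The estimate for αβ therefore gives, at the end,

$$
\alpha\prod_{j=1}^kt_j\ge\tau^{2N}.\tag{4.5}
$$

The $j$th group of inner steps lowers Φ by $(1-\sigma^2)(1-t_j)\beta$, which is at most $(1-\sigma^2)(1-t_j)\Phi$. The function $s\mapsto\ln(\sigma^2+(1-\sigma^2)e^s)$ is convex and increasing. With (4.5) we obtain

$$
\|r\|^2\ge\prod_{j=1}^k\big(\sigma^2+(1-\sigma^2)t_j\big)\ge\Big[\sigma^2+(1-\sigma^2)(\tau^{2N}/\alpha)^{1/k}\Big]^k.\tag{4.6}
$$

*The error.* Put $f=(I-\sigma L_2)^{-1}h$ and $\bar f=(I-\sigma L_2)^{-1}r$. Then $M_2f=h$, and $f-\bar f\in U$ by (4.4). Moreover $\bar f\perp U$, because $r\perp U$ and $L_2^*U\subset U$. Every $y\in Y=M_2U$ therefore satisfies

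$$
\|h-y\|\ge(1-\sigma)^2\operatorname{dist}(f,U)=(1-\sigma)^2\|\bar f\|\ge c_\sigma\|r\| .
$$

Since $0<\alpha\le\mathcal E^2$, inequality (4.2) follows from (4.6). Lemma 4.1 with $K=k+N$ makes the system finite. ∎

When the schedule can be predicted, $Q$ can be fitted to it. The inner and outer errors then reinforce each other.

**Lemma 4.3.** *Consider a deterministic residual method with at most $k$ outer and $N$ inner steps, where batches are allowed. On some admissible system with $\mathcal E_0=1$ its error satisfies*

$$
\mathcal E\ge c_\sigma\Big(\frac{\sigma+\tau^{N/k}}{1+\sigma\tau^{N/k}}\Big)^k.\tag{4.7}
$$

*For a fixed order of the steps, a single system gives (4.7) for all choices of coefficients.*

*Proof.* Let $L\mathbf e_i=\mathbf e_{i+1}$ and $F_i=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_i\}$, with $F_0=\{0\}$. In (4.1) take

$$
q=0,\qquad h=\sqrt{1-\tau^2}\,(1,\tau,\tau^2,\dots),\qquad M_1=\frac{(I-\tau L^*)(I-\tau L)}{1-\tau^2}.
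$$

The operator $M_1$ is tridiagonal and $M_1h\in F_1$. Hence

$$
M_1(F_i+\mathbb Rh)\subset F_{i+1}.\tag{4.8}
$$

*Construction of $M_2$.* Given integers $0=i_0<i_1<i_2<\cdots$, put

$$
h_j=L^{i_j}h,\qquad t_j=\tau^{\,i_j-i_{j-1}},\qquad c_j=\sqrt{1-t_j^2}.
$$

Each $h_j$ is a unit vector orthogonal to $F_{i_j}$, and $F_{i_j}+\mathbb Rh=F_{i_j}+\mathbb Rh_j$. We can write

$$
h_{j-1}=c_jv_j+t_jh_j,
$$

where $v_j$ is a unit vector in $F_{i_j}$ orthogonal to $F_{i_{j-1}}$. Let $V_j$ be the closed span of $v_{j+1},v_{j+2},\dots$, which contains $h_j$. Define

$$
Zv_j=c_jh_j-t_jv_j,\qquad Z=0\ \text{ on }V_0^\perp .
$$

The unit vector $Zv_j$ lies in $F_{i_j}+\mathbb Rh$ and is orthogonal to $F_{i_{j-1}}+\mathbb Rh$. So $Z$ is an isometry on $V_0$, and $Z^*h=0$. Also $ZV_j\subset V_j$. The operator

$$
M_2=(1+\sigma^2)I-\sigma(Z+Z^*)
$$

has the required spectral bounds. For $x\in F_{i_j}$,

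$$
Zx=\sum_{l\le j}\langle x,v_l\rangle Zv_l,\qquad Z^*x=\sum_{l\le j}\langle x,Zv_l\rangle v_l .
$$

Thus $M_2F_{i_j}\subset F_{i_j}+\mathbb Rh$, and the restriction of $M_2$ to $F_{i_j}$ depends only on $i_1,\dots,i_j$.

*Choice of the sequence.* Run the method. Whenever it requests an outer step after a total of $i$ inner steps, append $i$ to the sequence unless it is already present. By (4.8) and induction, after $i$ inner steps we have $X\subset F_i$ and $Y\subset F_i+\mathbb Rh$.

Every answer depends only on the entries already chosen. So when the method stops, with $k'\le k$ entries appended, we may continue the sequence arbitrarily without changing any answer. If the order of the steps is fixed, the whole sequence can be chosen beforehand. In both cases $Y\subset M_2F_{i_{k'}}$ and $i_{k'}\le N$.

*The error.* Put $f_j=(I-\sigma Z)^{-1}h_j\in V_j$. On $V_0$ we have $M_2=(I-\sigma Z^*)(I-\sigma Z)$, so $M_2f_0=h$. The definitions give

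$$
h_{j-1}=\frac{c_j}{1+\sigma t_j}(I-\sigma Z)v_j+\frac{\sigma+t_j}{1+\sigma t_j}\,h_j .
$$

Apply $(I-\sigma Z)^{-1}$ and iterate. Since $f_{k'}\perp F_{i_{k'}}$ and $\|f_{k'}\|\ge1/(1+\sigma)$, every $y\in Y$ satisfies

$$
\|h-y\|\ge(1-\sigma)^2\operatorname{dist}(f_0,F_{i_{k'}})\ge c_\sigma\prod_{j=1}^{k'}\frac{\sigma+t_j}{1+\sigma t_j}.
$$

Set $t_j=1$ for $k'<j\le k$, so that $\prod_{j\le k}t_j\ge\tau^N$. As a function of $\ln t$, the quantity $\ln\frac{\sigma+t}{1+\sigma t}$ is increasing, with second derivative

$$
\frac{\sigma t}{(\sigma+t)^2}-\frac{\sigma t}{(1+\sigma t)^2}\ge0\qquad(0<t\le1).
$$

Jensen's inequality gives (4.7), and Lemma 4.1 makes the system finite. ∎

**Proof of Theorem 4.1.** (i) Let $p>\mathbb EN_0$. Run $k$ steps of (2.1), (2.3), and return zero if more than $pk$ inner steps would be needed. By the law of large numbers, this happens with probability tending to zero. By Corollary 3.1 and Markov's inequality, the uninterrupted method has $\mathcal E^2\le6C\rho^{2k}\mathcal E_0^2$ with probability at least $5/6$. Hence $(\rho,p)$ is attainable, and (2.4) gives the upper bound.

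Conversely, suppose $(\rho,p)$ is attainable. On the system of Lemma 4.2 with $N=\lfloor pk\rfloor$, some run has $\mathcal E\le\sqrt2\,C\rho^k$. Insert this in (4.2), take $k$th roots, and let $k\to\infty$. We get

$$
\rho^2\ge\sigma^2+(1-\sigma^2)\frac{\tau^{2p}}{\rho^2},
$$

which is $\tau^p\le\rho\sqrt\varepsilon$.

(ii) For the upper bound, use (2.1) with $d_k=u_i$, where $i$ is the least integer with $2\tau^i\le\rho\varepsilon(1-\sigma)/8$. Then Theorem 3.1(ii) applies by (2.2).

For each of the stated classes, Lemma 4.3 shows that an attainable pair satisfies $\rho\ge(\sigma+\tau^p)/(1+\sigma\tau^p)$. This is $\tau^p\le(\rho-\sigma)/(1-\rho\sigma)$. ∎

**Proof of Corollary 4.1.** For fixed σ and τ, Theorem 4.1 gives, uniformly in $\rho\in(\sigma,1)$,

$$
p_{\rm ran}(\rho)=\tfrac12\log_\tau(\rho-\sigma)+O(1),\qquad p_{\rm det}(\rho)=\log_\tau(\rho-\sigma)+O(1).
$$

The limit and the two orders follow.

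For the last assertion, note that $1-\rho\sigma\ge1-(\rho^2+\sigma^2)/2=(1-\sigma^2)(1-\varepsilon/2)$. Hence

$$
\frac{\rho-\sigma}{1-\rho\sigma}\le\frac{\varepsilon}{\sigma(2-\varepsilon)}.
$$

We also have $p_{\rm ran}(\rho)\le J+\tau/(1-\tau)$ and $\tau/(1-\tau)\le1/\ln(1/\tau)$. Therefore

$$
\big(p_{\rm det}(\rho)-p_{\rm ran}(\rho)\big)\ln\frac1\tau\ \ge\ \ln\frac{\sigma^2\tau^{3/2}(2-\varepsilon)}{4e\sqrt\varepsilon}.
$$

The right side is positive for $\varepsilon\le\sigma^4\tau^3/32$, since $(2-\frac1{32})\sqrt{32}>4e$. ∎

## 5. A Numerical Example

**Example 5.1.** Let $\kappa_A=10^4$ and $\kappa_S=361$, so that $\tau=99/101$ and $\sigma=0.9$. Table 1 evaluates the formulas above. Its entries are worst-case bounds, not the results of experiments.

Table 1: Inner iterations per outer step needed for the factor ρ.

| ρ | Lower bound for $p_{\rm ran}$ | $J$ | Mean for (2.1), (2.3) | Lower bound for $p_{\rm det}$ |
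|---|---|---|---|---|
| 0.91 | 63.5 | 134 | 183.5 | 144.8 |
| 0.901 | 121.7 | 192 | 241.5 | 262.1 |
| 0.9001 | 179.3 | 250 | 299.5 | 377.4 |
| 0.900001 | 294.4 | 365 | 414.5 | 607.7 |

In the last three rows the randomized SSOR-like method uses fewer inner iterations than any deterministic residual method with the same guarantee. In the first row the bounds do not decide whether randomization helps.

The exact additive term in (1.4) remains open. The orders of the hard systems in Section 4 grow with the number of steps, so the lower bounds concern guarantees that are independent of $m$ and $n$.

## References

[1] G. H. Golub, X. Wu and J.-Y. Yuan, SOR-like methods for augmented systems, BIT 41 (2001), 71–85.

[2] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005), 1–38.

[3] M. A. Louka and N. M. Missirlis, A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented systems, Numer. Math. 131 (2015), 517–540.

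[4] H.-D. Wang and Z.-D. Huang, On a new SSOR-like method with four parameters for the augmented systems, East Asian J. Appl. Math. 7 (2017).

[5] G. H. Golub and M. L. Overton, The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, Numer. Math. 53 (1988), 571–593.

[6] H. C. Elman and G. H. Golub, Inexact and preconditioned Uzawa algorithms for saddle point problems, SIAM J. Numer. Anal. 31 (1994), 1645–1661.

[7] J. H. Bramble, J. E. Pasciak and A. T. Vassilev, Analysis of the inexact Uzawa algorithm for saddle point problems, SIAM J. Numer. Anal. 34 (1997), 1072–1092.

[8] J. H. Bramble and J. E. Pasciak, A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems, Math. Comp. 50 (1988), 1–17.

[9] W. Zulehner, Analysis of iterative methods for saddle point problems: a unified approach, Math. Comp. 71 (2002), 479–505.

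[10] V. Simoncini and D. B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003), 454–477.

[11] A. Salim, L. Condat, D. Kovalev and P. Richtárik, An optimal algorithm for strongly convex minimization under affine constraints, AISTATS 2022, arXiv:2102.11079.

[12] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS 2016.

[13] C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (2015), 1026–1043.

[14] I. Han, H. Avron and J. Shin, Stochastic Chebyshev gradient descent for spectral optimization, NeurIPS 2018.

[15] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, RECAPP: Crafting a more efficient Catalyst for convex optimization, ICML 2022.

[16] J. C. Willems and G. L. Blankenship, Frequency domain stability criteria for stochastic systems, IEEE Trans. Automat. Control 16 (1971), 292–299.

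[17] D. V. Voiculescu, K. J. Dykema and A. Nica, Free Random Variables, American Mathematical Society, 1992.

[18] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
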